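# A Note on the Walkup–Wets Theorem on Decision Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Walkup and Wets showed that in a two-stage stochastic linear program in which only the right-hand sides are random, every feasible first-stage decision of finite expected cost admits an optimal second-stage decision rule which is continuous and piecewise linear. This note gives a short, self-contained proof under the same hypotheses. Ties in cost are broken lexicographically, and one exchange argument shows that the resulting rule is linear on each of finitely many closed cones. The proof uses no duality, perturbation, elimination of variables, or theory of polyhedral subdivisions.

---

The purpose of this note is to derive the theorem of Walkup and Wets [8] on two-stage decision rules directly from linear algebra. The original proof obtains continuity and piecewise linearity from the Basis Decomposition Theorem of [9]. Here both are read off from a single identity, equation (3) below, whose proof takes three sentences. The rule itself is a familiar one: take the cheapest solution and break ties lexicographically. After the proof, a small example will show what the tie-breaking accomplishes, and the argument will be compared with the other known proofs.

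The program in question is

$$
\inf_x \;\{\, cx+E\,Q(x,\xi) \mid Ax=b,\ x\ge 0 \,\}, \tag{1}
$$

where $Q(x,\xi)$ is the value of the *second-stage program*

$$
\inf_y \;\{\, qy \mid Wy=\xi-Tx,\ y\ge 0 \,\}. \tag{2}
$$

The data $c,q,A,b,T,W$ are constant, and $W$ is an $m\times n$ matrix of any rank. The random $m$-vector $\xi$ has an arbitrary distribution. Its *support* $\Xi$ is the smallest closed set of probability 1. The value of (2) is taken to be $+\infty$ in case of infeasibility and $-\infty$ in case of unboundedness. Expectations are understood in the extended sense of [7]; the only property needed is that a function with finite expectation is finite with probability 1.

Write $\operatorname{pos}W=\{Wy\mid y\ge0\}$ for the polyhedral cone generated by the columns of $W$. Then (2) is feasible exactly when $\xi$ belongs to the polyhedral region

$$
\Sigma(x)=Tx+\operatorname{pos}W .
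$$

A function is *piecewise linear* if its domain is the union of finitely many closed convex polyhedra on each of which it is affine.

**THEOREM** (Walkup and Wets). *Let $x^0$ be feasible for (1) with finite objective value, as is the case for an optimal solution. Then $\Sigma(x^0)$ contains $\Xi$, and there is a continuous piecewise linear function $y^0:\Sigma(x^0)\to\mathbb R^n$ such that, for every $\xi$ in $\Sigma(x^0)$, the vector $y^0(\xi)$ is an optimal solution of (2) with $x=x^0$.*

*Proof.* Write $y\prec z$ if $(qy,y_1,\dots,y_n)$ is lexicographically smaller than $(qz,z_1,\dots,z_n)$. This is a total order on $\mathbb R^n$, preserved by translations and by multiplication by positive numbers. A *solution for $t$* is a vector $y\ge0$ with $Wy=t$. It is *basic* if the columns of $W$ corresponding to its positive components are linearly independent.

*Every $t$ in $\operatorname{pos}W$ has a least solution $\varphi(t)$, and it is basic.* If a solution $y$ is not basic, there is a vector $d\ne0$ with $Wd=0$ which vanishes wherever $y$ does. Choose its sign so that $d\prec0$. Some component of $d$ is negative, for otherwise $d\ge 0$ and $qd<0$, so that (2) would be unbounded whenever feasible and $Q(x^0,\xi)$ would never be finite. Hence there is a largest $\lambda>0$ with $y+\lambda d\ge0$. The solution $y+\lambda d$ precedes $y$ and has fewer positive components. By repetition, every nonbasic solution is preceded by a basic one. There are only finitely many basic solutions for $t$, at most one for each set of columns, and the least of them is therefore the least of all solutions. In particular it minimizes $qy$.

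*For any $t$ in $\operatorname{pos}W$, with $J=\{j\mid \varphi_j(t)>0\}$,*

$$
\varphi(Wz)=z\qquad\text{for every } z\ge0 \text{ vanishing outside } J. \tag{3}
$$

If this fails for some $z$, then $d=\varphi(Wz)-z$ satisfies $Wd=0$, $d\prec0$, and $d_j\ge0$ for $j\notin J$. Since $\varphi_j(t)>0$ for $j\in J$, the vector $\varphi(t)+\varepsilon d$ is nonnegative for small $\varepsilon>0$. It is thus a solution for $t$ which precedes $\varphi(t)$, a contradiction.

The theorem now follows. The submatrix $W_J$ has independent columns, so it has a left inverse. Adding zero rows for the indices outside $J$ gives an $n\times m$ matrix $L_J$, with $L_\emptyset=0$. By (3), $\varphi(s)=L_Js$ throughout the closed polyhedral cone

$$
\operatorname{pos}W_J=\{s\mid L_Js\ge0,\ WL_Js=s\},
$$

which contains $t$. As $t$ varies, only finitely many sets $J$ occur. Thus $\operatorname{pos}W$ is a finite union of closed polyhedral cones, on each of which $\varphi$ is linear. Consequently $\operatorname{pos}W$ is closed, and $\varphi$ is continuous, since the inverse image of a closed set is a finite union of closed sets.

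Put $y^0(\xi)=\varphi(\xi-Tx^0)$. This function is continuous, piecewise linear, and optimal on $\Sigma(x^0)$. Outside the closed set $\Sigma(x^0)$ we have $Q(x^0,\xi)=+\infty$, so that set has probability 1 and contains $\Xi$. ∎

The proof also covers the stricter definition of piecewise linearity in which the pieces must meet face to face. Suppose $J$ and $K$ are two of the index sets which occur, and $s$ lies in both of their cones. By (3), $\varphi(s)$ vanishes outside $J$ and outside $K$. Hence

$$
\operatorname{pos}W_J\cap\operatorname{pos}W_K=\operatorname{pos}W_{J\cap K}, \tag{4}
$$

and this is a face of each cone because the generators of each are independent. A subdivision of $\operatorname{pos}W$ into simplicial cones, of the kind which [8] takes from [9], is therefore a by-product of the argument.

It would not have been enough to observe that there are finitely many bases and that each gives a linear formula. Take

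$$
W=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad q=(1,1,2),
$$

so that all solutions for a given $t\ge0$ have the same cost. Using columns 1 and 3 whenever possible, and columns 1 and 2 otherwise, gives the optimal basic solution $(t_1-t_2,0,t_2)$ for $t_1\ge t_2$ and $(t_1,t_2,0)$ for $t_1<t_2$. This rule jumps across the diagonal, because it uses columns 1 and 2 on only part of the cone they generate. Identity (3) says that this cannot happen to $\varphi$: a set of columns which is used once is used on its whole closed cone. In the example, $\varphi(t)=(t_1-u,\,t_2-u,\,u)$ with $u=\min(t_1,t_2)$.

The ingredients of the proof have earlier sources. The reduction to basic solutions is the textbook argument, carried out with $\prec$ in place of the cost. Lexicographic rules in linear programming go back to Dantzig, Orden, and Wolfe [2]. The closest earlier construction is that of Jones, Kerrigan, and Maciejowski [5], who obtain continuous solutions of parametric linear programs by lexicographic perturbation. For generic costs, the fact that optimality depends only on the set of columns used is part of the theory of regular triangulations; see Sturmfels and Thomas [6] and Hoşten and Thomas [4, Proposition 2.3]. It is also the principle behind the nonsubstitution theorem of activity analysis. The exchange which proves (3) is a continuous analogue of the argument that the optimal points of a family of integer programs form an order ideal, a fact recalled in [4, Section 2]. What is offered here is the observation that this exchange, applied directly to the order $\prec$, replaces the machinery of the known proofs.

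The saving can be stated for each of them. The original route passes through liftings of a polyhedron onto a union of faces of another [9]. The route through perturbation or regular triangulations [4, 5, 6] replaces $q$ by a generic or symbolically perturbed cost and must check that optimality for $q$ survives. It then certifies optimality on each cone by a dual solution, whose existence rests on the duality theorem or on termination of the simplex method. Identity (3) needs no certificate. The optimal solution of least norm, studied along with extreme point selections by Finzel and Li [3], brings in a parametric quadratic program, and with it either optimality conditions or a continuity theorem for the optimal set.

The most elementary alternative appears to be Fourier–Motzkin elimination. It was applied to decision rules by Zhen, den Hertog, and Sim [10] and by Bertsimas, ten Eikelder, den Hertog, and Trichakis [1], who also give an argument for piecewise linearity through basic solutions. Elimination builds a new system of inequalities for each variable removed and recovers the rule by an inductive back-substitution. It must then show that piecewise linearity survives the nested maxima, minima, and compositions. It has the merit of producing inequalities which describe $\operatorname{pos}W$, but the present proof has no need of these. Here no auxiliary system is formed, and every linear piece is simply a left inverse of a set of columns of $W$. Even the attainment of the minimum in (2) and the closedness of $\operatorname{pos}W$, which [8] takes as known, are proved along the way.
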